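# Hedging Against Jumps of Unknown Size: When Black-Scholes Optimality Survives, and What It Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Abernethy, Bartlett, Frongillo and Wibisono proved that the Black-Scholes hedge is asymptotically minimax in an $n$-round game whose adversary has a variance budget $c$ and a vanishing jump bound $\zeta$. Their hedge never uses $\zeta$, and their proof needs the payoff $g$ to be eventually linear. We show that these two features are linked. For convex Lipschitz $g$, one hedge can attain the Black-Scholes price for all vanishing jump bounds if and only if $\kappa=\sup_x x\,(g'(\infty)-g'(x))$ is finite. A hedge that is told the jump bound can always attain it. Among hedges that attain this price against jumps of size $\sqrt{2c/n}$, the least limiting excess regret against jumps of size $\zeta$ is $\kappa\zeta$, up to factors depending only on $c$. If $g'(\infty)-g'(x)=x^{\beta-1+o(1)}$ with $0<\beta<1$, the best guarantee proportional to $\zeta\in[\sqrt{2c/n},1/2]$ has coefficient $\exp((\beta+o(1))\sqrt{c\log n})$. Finally, when the largest permitted jump satisfies $\zeta\to0$ and $n\zeta^2\to\infty$, we determine to first order which continuous nondecreasing regret curves are achievable.

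## 1 Introduction

The seller of an option can offset her liability by trading the underlying asset. Black and Scholes [4] computed the cost of doing so when the price is a geometric Brownian motion. DeMarzo, Kremer and Mansour [9] let an adversary choose the price instead, subject to a budget $c$ on the sum of squared returns. Abernethy, Frongillo and Wibisono [2] recovered the Black-Scholes price as the limiting value of an adversarial game, and Lam and Liu [12] studied related games.

Our starting point is the theorem of Abernethy, Bartlett, Frongillo and Wibisono [1]. Suppose that returns are bounded by $\zeta\le1/16$, and that the payoff $g$ is convex, $L$-Lipschitz and *$K$-linear*, meaning affine on $[K,\infty)$. Run the Black-Scholes hedge with the remaining budget as its clock, as in Bick [3]. Then its regret exceeds the Black-Scholes price by at most
$$\big(18c+8/\sqrt{2\pi}\big)\,LK\,\zeta^{1/4}.$$

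The role of $K$ here is puzzling. For a call with a remote strike, the bound deteriorates as the option becomes worthless. For the convex, 1-Lipschitz payoff $(\sqrt x-1)_+^2$ it says nothing. One would expect a better analysis, or a better hedge, to remove $K$.

We show that no hedge can remove it while keeping the property that one strategy is asymptotically optimal for every jump bound. For convex Lipschitz payoffs we prove three results.

1. **The exact class of payoffs.** Such a hedge exists if and only if $g'(\infty)-g'(x)=O(1/x)$, and then the Black-Scholes hedge is one. For fixed $c$, the factor $LK\zeta^{1/4}$ can be improved to $\kappa\zeta$ by a modified hedge, and no such hedge does better. Here $\kappa=\sup_x x(g'(\infty)-g'(x))$, which equals $K$ for a call. For $(\sqrt x-1)_+^2$ every hedge fails, although the value of the game still converges to the Black-Scholes price.
2. **The cost outside this class.** When $g'(\infty)-g'(x)=x^{\beta-1+o(1)}$ with $0<\beta<1$, the best coefficient of $\zeta$ that one strategy can guarantee on $[\sqrt{2c/n},1/2]$ is $\exp((\beta+o(1))\sqrt{c\log n})$. It is bounded when $\zeta$ is known.
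3. **The full trade-off.** For small jumps and many rounds, a single integral inequality decides whether a continuous nondecreasing curve of regret against jump size is achievable to first order.

The closest lower bounds we know come from parameter-free learning. Cutkosky and Boahen [8] exploit an unknown gradient bound by following a long calm sequence with one large gradient, and Carmon and Hinder [6] quantify the price of adaptivity in stochastic optimization. Our adversary also waits before it acts. However, its jumps may tend to zero, and it gains from the skewness of many small returns. State-dependent skewness goes back to Bolthausen's examples for the martingale central limit theorem [5].

For additive games with a known bound on the increments, Zhang and Ramdas [16], building on Röllin [14], match the Gaussian value up to an error of order $\zeta\log(1/\zeta)$ in our scaling. Our estimate for the unmodified Black-Scholes hedge is of that type. Our third result is in the spirit of Cover's characterization of achievable scores [7]. Its proof borrows the link between monotone control and optimal stopping from Karatzas and Shreve [10], and the smoothing of supersolutions from Krylov [11].

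Section 2 describes the game and Section 3 states the results. Sections 4 and 5 prove the upper and lower bounds. The analytic estimates and the proof of the trade-off are in the appendices.

## 2 The Black-Scholes Price and the Hedging Game

Throughout, $S,c>0$ are fixed and $g:[0,\infty)\to[0,\infty)$ is convex and $L$-Lipschitz. Let $g'$ be its left derivative and let $\mu=g''$, a measure on $(0,\infty)$ of mass at most $2L$. Define
$$\kappa=\sup_{x>0}x\,\big(g'(\infty)-g'(x)\big)=\sup_{x>0}x\,\mu[x,\infty).$$
If $g$ is $K$-linear, then $\kappa\le2LK$.

Let $G(t)=\exp(W_t-t/2)$ for a standard Brownian motion $W$, and put $P_tf(x)=\mathbb E f(xG(t))$. The Black-Scholes price is $U(x,t)=P_tg(x)$. It is nondecreasing in $t$, so $U\ge g$. We write
$$D=x\partial_x,\qquad \mathcal L=\partial_t-\tfrac12(D^2-D),\qquad \Gamma=x^2U_{xx},\qquad \Theta=\tfrac13(\Gamma+D\Gamma).$$
The Black-Scholes equation is $\mathcal LU=0$, that is, $\partial_tU=\Gamma/2$.

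In round $m=1,\dots,n$, the Investor holds $\Delta_m\in\mathbb R$ dollars of the asset and Nature then chooses a return $r_m$. Nature must keep $|r_m|\le1/2$ and $\sum_m r_m^2\le c$. The price and remaining budget after round $m$ are $S_m=S\prod_{i\le m}(1+r_i)$ and $c_m=c-\sum_{i\le m}r_i^2$. The *regret* of a strategy, and its *excess regret* against jumps of size $\zeta$, are
$$\operatorname{Reg}(r)=g(S_n)-\sum_{m=1}^n\Delta_mr_m,\qquad R_n(\zeta)=\sup_{\|r\|_\infty\le\zeta}\operatorname{Reg}(r)-U(S,c).$$
The value of the game in [1] is $V^{(n)}_\zeta(S,c)=U(S,c)+\inf R_n(\zeta)$, where the infimum is over strategies.

A *hedge* is a sequence of strategies, one for each $n$. It may use $g,S,c,n$ and the whole past. The Black-Scholes hedge is $\Delta_{m+1}=DU(S_m,c_m)$. Once $c_m=0$, all returns vanish and the position is irrelevant.

Call $(\zeta_n)$ *admissible* if $\zeta_n\to0$ and $\liminf n\zeta_n^2>c$. By [1], every hedge then has $\liminf R_n(\zeta_n)\ge0$. A hedge is *adaptive* if $\limsup R_n(\zeta_n)\le0$ for every admissible sequence. It is *consistent* if this holds for the single admissible sequence
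$$\eta_n=\sqrt{2c/n}.$$

## 3 Main Results

**Theorem 1.** *There are $a,C>0$, depending only on $c$, such that the following hold for every convex $L$-Lipschitz payoff and every $\zeta\in(0,1/2]$.*

*(i) Every consistent hedge has $\liminf_n R_n(\zeta)\ge a\kappa\zeta$. In particular, $R_n(\zeta)\to\infty$ if $\kappa=\infty$.*

*(ii) An explicit hedge that uses neither $n$ nor $\zeta$ has $R_n(\zeta)\le C\kappa\zeta$ for all $n$.*

*(iii) The Black-Scholes hedge has $R_n(\zeta)\le C\kappa\zeta\log(1/\zeta)$ for all $n$.*

*(iv) For all $n$, $V^{(n)}_\zeta(S,c)\le U(S,c)+CLS\zeta$.*

For a call with strike $K\gg S$, an Investor who knows $\zeta$ thus has excess regret $O(S\zeta)$, while the best adaptive hedge has limiting excess regret of order $K\zeta$. Unlike [1], we do not track how the constants depend on $c$.

**Corollary 2.** *For a convex Lipschitz payoff, the following are equivalent: $\kappa<\infty$; the Black-Scholes hedge is adaptive; some hedge is adaptive. If $\kappa=\infty$, every consistent hedge has $R_n(\zeta_n)\to\infty$ along some admissible sequence.*

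*Proof.* If $\kappa<\infty$, use (iii). If $\kappa=\infty$, then by (i) a consistent hedge has $R_n(1/j)\to\infty$ for every $j\ge2$. Hence $R_n(\zeta_n)\to\infty$ when $\zeta_n\ge\eta_n$ tends to zero slowly enough. Adaptive hedges are consistent, so none exists. ∎

The next result measures this failure. Let
$$\Lambda_n=\inf_{\text{strategies}}\ \sup_{\eta_n\le\zeta\le1/2}\frac{R_n(\zeta)}{\zeta}.$$
With the infimum and supremum exchanged, this quantity is at most $CLS$ by (iv).

**Theorem 3.** *Let $g$ be convex and Lipschitz, with $g'(\infty)-g'(x)=x^{\beta-1+o(1)}$ as $x\to\infty$ for some $0<\beta<1$. Then*
$$\Lambda_n=\exp\big((\beta+o(1))\sqrt{c\log n}\big).$$

The payoff $(\sqrt x-1)_+^2$ has $\beta=1/2$.

Our last result gives exact constants. Define the *jump premium* $w$, and the value $\Psi(A)$ of an American call on it with strike $A\ge0$:
$$w(x,t)=\int_0^tP_{t-s}\big[|\Theta(\cdot,s)|\big](x)\,ds,\qquad \Psi(A)=\sup_{\tau\le c}\mathbb E\big(w(SG(\tau),c-\tau)-A\big)_+ .$$
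The supremum is over stopping times. Both quantities are finite (Lemma 10).

**Theorem 4.** *Let $g$ be convex and Lipschitz, and let $\zeta_n\to0$ with $n\zeta_n^2\to\infty$. Let $\rho:[0,1]\to\mathbb R$ be continuous and nondecreasing, with greatest convex minorant $\check\rho$. There is a hedge with*
$$R_n(v\zeta_n)\le(\rho(v)+o(1))\,\zeta_n\quad\text{uniformly in }v\in[0,1]$$
*if and only if*
$$\rho(0)\ \ge\ \int_0^1\Psi\big(\check\rho'(v)\big)\,dv .$$

Two cases illustrate the condition. Since $\Psi(A)\ge w(S,c)-A$, with equality at $A=0$, the least achievable value of $\rho(1)$ is $w(S,c)$. Now require $\rho(0)=0$. Since $w$ is continuous for $t>0$ and lognormal laws have full support, $\Psi(A)=0$ exactly when
$$A\ge w^*:=\sup\{w(x,t):x>0,\ 0<t\le c\}.$$
The least achievable curve is therefore $\rho(v)=w^*v$, and there is none if $w^*=\infty$. An Investor who knows the jump size pays the premium of the initial state. One who insists on the Black-Scholes price against smaller jumps pays the premium of the worst state, however unlikely it is.

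## 4 Upper Bounds

In this section and the next, $0<t\le c+1$, and $C$ denotes constants that depend only on $c$ and on any subscripts. For a function $F(x,t)$, holding $DF$ dollars for one round leaves the error
$$\mathcal E_rF(x,t)=F\big(x(1+r),t-r^2\big)-F(x,t)-r\,DF(x,t).$$
For $F=U$ this is the quantity $\epsilon_r$ of [1].

Let $\phi$ be the standard normal density and let $u_k=(\log(x/k)-t/2)/\sqrt t$. Up to an affine function, $g(x)=\int(x-k)_+\,\mu(dk)$. The formula for calls [1, Lemma 14] therefore gives
$$\Gamma(x,t)=t^{-1/2}\int k\,\phi(u_k)\,\mu(dk).\tag{1}$$
We correct the Black-Scholes hedge using a similar integral with a heavier-tailed kernel. Put $\gamma=8(c+1)$ and $b=(2\gamma)^{-1/2}$, and define
$$\psi(u)=\cosh(bu)^{-\gamma},\qquad H(x,t)=\int k\,\psi(u_k)\,\mu(dk),\qquad \nu(y)=y\,\mu[y,2y).$$
The next two lemmas are proved in Appendix A.

**Lemma 5.** *We have*
$$H(x,t)\le C\sum_{j\in\mathbb Z}4^{-|j|}\nu(2^jx)\le C\min\{\kappa,Lx\},\tag{2}$$
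$$|\partial_t^iD^j\Gamma|\le C_{ij}\,t^{-i-(j+1)/2}H,\qquad |D^jH|\le C_j\,t^{-j/2}H,\qquad|\partial_tH|\le CLx/t.\tag{3}$$

**Lemma 6.** *There are $C_1$ and $0<\sigma\le1/(2\sqrt{c+1})$, depending only on $c$, such that $|\Theta|\le C_1H/t$ and*
$$\mathcal E_rU\le C_1|r|^3H/t\qquad\text{for }|r|\le\min\{\sqrt t,1/2\},\tag{4}$$
$$|\mathcal E_rU+r^3\Theta|\le Cr^4t^{-3/2}H\qquad\text{for }|r|\le\sigma\sqrt t,\tag{5}$$
$$\mathcal E_rH\le-r^2H/(8t)\qquad\text{for }|r|\le\sigma\sqrt t.\tag{6}$$

Set $B=8C_1$. By (4) and (6),
$$\mathcal E_r(U+BzH)\le0\qquad\text{whenever }|r|\le z\le\sigma\sqrt t.\tag{7}$$

### 4.1 A Known Jump Bound

**Lemma 7.** *Let $\zeta\le\sigma$ and $t\le c$. Starting from price $x$ and budget $t$, some strategy has regret at most $(U+B\zeta H)(x,t+\zeta^2/\sigma^2)$ against returns bounded by $\zeta$.*

*Proof.* Let $F(x,t)$ be the stated bound, and hold $DF$. By (7), $\mathcal E_rF\le0$ in every round. Sum over the rounds and use $g\le F$ at the end. ∎

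*Proof of Theorem 1(iv).* For $\zeta\le\sigma$, combine Lemma 7 with $H\le CLx$ and $\partial_tU\le CLx/\sqrt t$. For $\zeta>\sigma$, hold $L$ shares throughout. The regret is then at most $g(0)+LS\le U(S,c)+2LS$. ∎

### 4.2 An Unknown Jump Bound

*Proof of Theorem 1(ii).* Assume $\kappa<\infty$. Let $z_m$ be the least element of $\{0\}\cup\{2^{-j}:j\ge1\}$ that is at least $\max_{i\le m}|r_i|$, with $z_0=0$. Let $y_m=z_m$ if $z_m\le\sigma\sqrt{c_m}$, and $y_m=0$ otherwise. The hedge is
$$\Delta_{m+1}=DU(S_m,c_m)+By_m\,DH(S_m,c_m).$$
Put $\Phi_m=(U+By_mH)(S_m,c_m)$ and $d_m=\Phi_{m+1}-\Phi_m-\Delta_{m+1}r_{m+1}$. Since $\Phi_0=U(S,c)$ and $\Phi_n\ge g(S_n)$, it suffices to show $\sum_m d_m\le C\kappa\zeta$ when $\|r\|_\infty\le\zeta$. Rounds with $c_m=0$ contribute nothing. The others are of three kinds.

- Suppose $z_m\le\sigma\sqrt{c_m}$ and $z_{m+1}=z_m$. Then $y_{m+1}\le y_m$, so $d_m\le0$ by (7).
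- Suppose $z_m\le\sigma\sqrt{c_m}$ and $z_{m+1}>z_m$. Using (2)–(4) and $|r_{m+1}|\le\sqrt{c_m}$,
$$d_m\le\mathcal E_{r_{m+1}}U+Bz_{m+1}\sup H+Bz_m|r_{m+1}DH|\le C\kappa z_{m+1}.$$
These values of $z_{m+1}$ are distinct powers of two below $2\zeta$, so they sum to at most $4\zeta$.
- Suppose $z_m>\sigma\sqrt{c_m}$. Then $y_m=y_{m+1}=0$ and $c_m\le4\zeta^2/\sigma^2$. By (4), $d_m\le C\kappa\,r_{m+1}^2/\sqrt{c_m}$. These rounds contribute at most $C\kappa\int_0^{4\zeta^2/\sigma^2}t^{-1/2}dt\le C\kappa\zeta$. ∎

*Proof of Theorem 1(iii).* By (2) and (4), the excess regret on a path with $\|r\|_\infty\le\zeta$ is at most
$$C\kappa\sum_m r_m^2\min\Big\{\frac{\zeta}{c_{m-1}},\frac1{\sqrt{c_{m-1}}}\Big\}\le C\kappa\int_0^c\min\Big\{\frac\zeta t,\frac1{\sqrt t}\Big\}\,dt\le C\kappa\zeta\log\frac1\zeta.\qquad∎$$

## 5 Lower Bounds

Nature will draw its returns as a finitely supported martingale difference sequence. Every strategy then has $\mathbb E\operatorname{Reg}=\mathbb E\,g(S_n)$.

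Fix a step size $\eta>0$. Before each round, Nature assigns it one of three types. In a *quiet* round it plays $\pm\eta$ with equal probabilities, which is permitted only if the remaining budget is at least $\eta^2/\sigma^2$. In an *idle* round it plays $0$. In an *active* round it uses any legal mean-zero distribution. Nature always finishes by playing quiet rounds for as long as they are permitted, and idle rounds after that. We will check that $n$ rounds suffice for this.

**Lemma 8.** *Against such play, every strategy has*
$$\mathbb E\operatorname{Reg}\ge U(S,c)+\mathbb E\sum_{m\text{ active}}\mathcal E_{r_m}U(S_{m-1},c_{m-1})-CLS\eta.$$

*Proof.* Telescoping gives $\mathbb E\,U(S_n,c_n)=U(S,c)+\mathbb E\sum_m\mathcal E_{r_m}U(S_{m-1},c_{m-1})$. Since $c_n<\eta^2/\sigma^2$ and $\partial_tU\le CLx/\sqrt t$, we have $U(S_n,c_n)-g(S_n)\le CLS_n\eta$.

By (2) and (5), the error in a quiet round has conditional mean at least $-CL\eta^4c_{m-1}^{-3/2}S_{m-1}$. Inside the expectation we may replace $S_{m-1}$ by $S_n$, because the price is a martingale. The budgets at quiet rounds are at least $\eta^2$ and are $\eta^2$-separated. So on every path the weights $\eta^4c_{m-1}^{-3/2}$ sum to at most $\eta\sum_{j\ge1}j^{-3/2}$. Finally, $\mathbb ES_n=S$. ∎

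### 5.1 Nature's Strategy

Nature plays quietly and waits for the price to reach a region where $\Gamma$ is large. If it does, Nature plays a burst of skewed returns. Otherwise its returns stay small throughout, and a consistent hedge has asymptotically no excess regret on those paths. The whole expected gain from the burst must then appear on the paths where the burst occurs, however rare they are.

To choose the region, assume that $g$ is not affine, and fix $t\in(0,c)$ and $M>0$. The function $\Gamma(\cdot,t)$ is positive and continuous, and tends to $0$ at the origin. Dominated convergence in (1) shows that it is $o(x)$ at infinity. Hence $\Gamma(x,t)/(1+x/M)$ has a maximizer $x_M$, and we put $\Gamma_M=\Gamma(x_M,t)$. Restricting (1) to $k\in[y,2y)$ also gives
$$\nu(y)\le C_t\,\Gamma(y,t)\qquad\text{for all }y>0.\tag{8}$$

**Lemma 9.** *There are $\lambda,\zeta_0>0$, depending only on $c$ and $t$, with the following property. Let $\eta_n\le\zeta\le\zeta_0$. Let $p_n$ be the probability that $\lceil(c-t)/\eta_n^2\rceil$ independent fair returns $\pm\eta_n$ take the price from $S$ into $[(1-\lambda)x_M,(1+\lambda)x_M]$. Then every $n$-round strategy satisfies*
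$$(1-p_n)R_n(\eta_n)+p_nR_n(\zeta)\ \ge\ \frac{\lambda^2}{128}\,p_n\Gamma_M\zeta-CLS\eta_n.\tag{9}$$

*Proof.* Maximality of $x_M$ gives $D\Gamma(x_M,t)\ge0$, so $\Theta(x_M,t)\ge\Gamma_M/3$. It also gives $\Gamma(y,t)\le\Gamma_M\max\{1,y/x_M\}$ for all $y$. By (8) and (2),
$$H(x,t')\le C_t\Gamma_M\qquad\text{for all }x\le2x_M\text{ and all }t'.$$
By (3), $|D\Theta|+|\partial_t\Theta|\le C_t\Gamma_M$ on $(0,2x_M]\times[t/2,t]$. So there is $\lambda\le\min\{1/9,\sqrt t/2\}$, depending only on $c$ and $t$, such that
$$\Theta(x,t')\ge\Gamma_M/6\qquad\text{if }|x/x_M-1|\le3\lambda\text{ and }t-2\lambda^2\le t'\le t.\tag{10}$$
We take $\zeta_0\le\min\{\lambda,\sigma\sqrt{t/2}\}$.

Nature starts with $\lceil(c-t)/\eta_n^2\rceil$ quiet rounds of step $\eta_n$. If the price is then in the stated interval, it plays active rounds with
$$r=-\zeta\ \text{ with probability }1/3,\qquad r=\zeta/2\ \text{ with probability }2/3.$$
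It stops after $N=\lfloor\lambda^2/\zeta^2\rfloor$ such rounds, or as soon as $|S_m/x_M-1|>3\lambda$. In all cases it then finishes quietly. There are at most $c/\eta_n^2=n/2$ quiet rounds and $N\le n/2$ active rounds.

Every active round starts in the region (10), and has $\mathbb Er^2=\zeta^2/2$ and $\mathbb Er^3=-\zeta^3/4$. By (5), its conditional mean error is at least
$$\Gamma_M\zeta^3/24-C_t\Gamma_M\zeta^4\ge\Gamma_M\zeta^3/48,$$
after decreasing $\zeta_0$ if necessary.

Condition on the history up to the start of the burst. The total change of $S_m/x_M$ during the burst has variance at most $N(4/3)^2\zeta^2/2\le\lambda^2$. An early stop requires a change larger than $2\lambda$, so it has probability at most $1/4$. The expected number of active rounds is thus at least $3N/4\ge3\lambda^2/(8\zeta^2)$.

By Lemma 8, the right side of (9) is a lower bound on $\mathbb E\operatorname{Reg}-U(S,c)$. The left side is an upper bound, since $\|r\|_\infty\le\eta_n$ unless the burst occurs. ∎

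*Proof of Theorem 1(i).* If $g$ is affine, then $\kappa=0$ and the zero path gives $R_n\ge0$. Otherwise take $t=c/2$ and fix $M$. The price after the first phase converges in law to $SG(c/2)$ by the central limit theorem, so $p_n$ has a positive limit. For a consistent hedge and $\zeta\le\zeta_0$, (9) gives
$$\liminf_nR_n(\zeta)\ge\lambda^2\Gamma_M\zeta/128.$$
For every $y$ we have $\Gamma_M\ge\Gamma(y,t)/(1+y/M)$, so $\sup_M\Gamma_M\ge\sup_y\nu(y)/C$ by (8). Also $\kappa\le2\sup\nu$, because $x\mu[x,\infty)=\sum_{j\ge0}2^{-j}\nu(2^jx)$. This proves the claim for $\zeta\le\zeta_0$. Since $R_n$ is nondecreasing, it holds for all $\zeta\le1/2$ with a smaller $a$. ∎

### 5.2 Proof of Theorem 3

Constants in this proof may depend on $g$ and $S$.

**Lower bound.** Fix $t\in(0,c/2)$ and let $M=\exp\sqrt{(c-2t)\log n}$. We have $\mu[M,M^2)=M^{\beta-1+o(1)}$. Hence one of the $O(\log M)$ intervals $[y,2y)$ with $y=2^jM$ that cover $[M,M^2)$ has mass at least $M^{\beta-1-o(1)}$. Comparing $x_M$ with this $y$ and using (8),
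$$\frac{\Gamma_M}{1+x_M/M}\ge M^{\beta-o(1)}.$$
For every $0<\varepsilon<1-\beta$ we have $\nu(y)\le C_\varepsilon y^{\beta+\varepsilon}$, so (2) and (3) give $\Gamma_M\le C_{t,\varepsilon}\,x_M^{\beta+\varepsilon}$. It follows that $x_M\to\infty$ and $x_M^{1-\beta-\varepsilon}\le M^{1-\beta+o(1)}$. Thus $x_M\le M^{1+o(1)}$.

The log-price after the first phase is an affine function of a binomial variable with $\Theta(n)$ trials. Its mean is bounded and its variance tends to $c-t$. The target interval has fixed logarithmic length and lies $O(\sqrt{\log n})$ standard deviations away. The de Moivre-Laplace local limit theorem gives
$$p_n\ge\exp\Big(-(1+o(1))\frac{\log^2M}{2(c-t)}\Big)=n^{-\frac{c-2t}{2(c-t)}-o(1)},$$
so $\eta_n/p_n\to0$.

Suppose that a strategy has $R_n(\zeta)\le A\zeta$ on $[\eta_n,1/2]$, with $A\ge0$. Then (9) at $\zeta_0$ yields
$$A(\eta_n+p_n\zeta_0)\ge\lambda^2p_n\Gamma_M\zeta_0/128-CLS\eta_n.$$
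Dividing by $p_n$ gives $A\ge M^{\beta-o(1)}$. Now let $t\to0$.

**Upper bound.** Let $M=\exp((1+\varepsilon)\sqrt{c\log n})$ and
$$g_M(x)=g(\min\{x,M\})+g'(\infty)(x-M)_+.$$
This payoff is convex and $L$-Lipschitz, and $g\le g_M\le g+2L(x-M)_+$. Its value of $\kappa$ is $\sup_{x\le M}x\mu[x,\infty)=M^{\beta+o(1)}$. Its Black-Scholes price exceeds $U(S,c)$ by at most
$$2L\,\mathbb E(SG(c)-M)_+\le\exp\Big(-(1-o(1))\frac{\log^2M}{2c}\Big)=o(\eta_n).$$
Hedging $g_M$ as in Theorem 1(ii) gives $\Lambda_n\le M^{\beta+o(1)}$. Now let $\varepsilon\to0$. ∎

## A Proofs of Lemma 5 and Lemma 6

The kernel $\psi$ is even and decreasing in $|u|$, and $\log\psi$ is Lipschitz. It satisfies
$$\psi(u)\le Ce^{-2\sqrt{c+1}\,|u|},\qquad|\psi^{(j)}|+|\phi^{(j)}|\le C_j\psi.$$

### A.1 Proof of Lemma 5

Since $\sqrt{c+1}\,|u_k|\ge|\log(x/k)|-t/2$, we have
$$\psi(u_k)\le C\min\{x/k,k/x\}^2,\qquad(1+|u_k|)\psi(u_k)\le C\min\{x/k,k/x\}.$$
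Splitting the integral for $H$ over the intervals $[2^jx,2^{j+1}x)$ gives the first inequality in (2). The second follows from $\nu(y)\le\min\{\kappa,2Ly\}$.

For (3), differentiate under the integral sign. The identity $Du_k=t^{-1/2}$ gives the bounds on $D^j\Gamma$ and $D^jH$. Time derivatives of $\Gamma$ reduce to these through $\partial_t\Gamma=\frac12(D^2-D)\Gamma$. Finally, $|\partial_tu_k|\le C(1+|u_k|)/t$ gives the bound on $\partial_tH$. ∎

### A.2 Proof of Lemma 6

The bound on $\Theta$ is a case of (3). We first prove (6), which determines $\sigma$.

*Proof of (6).* Fix $k$, and write $u=u_k(x,t)$, $s=r/\sqrt t$ and $T=\tanh(bu)$. After the round, $u$ becomes $u'=\bar u/\sqrt{1-s^2}$, where
$$\bar u=u+\frac{\log(1+r)+r^2/2}{\sqrt t}=u+s+O(|s|^3).$$
All implied constants here depend only on $c$. Since $|\tanh y|\le|y|$,
$$|u'|\ge\Big(1+\frac{s^2}2\Big)|\bar u|\ge\Big|\bar u+\frac{s^2}{2b}\tanh(b\bar u)\Big|=\Big|u+s+\frac{s^2T}{2b}+O(|s|^3)\Big|.$$
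Monotonicity of $\psi$ and Taylor's theorem give, uniformly in $u$,
$$\psi(u')\le\psi(u)+s\psi'(u)+\frac{s^2}2\Big(\psi''(u)+\frac Tb\psi'(u)\Big)+C|s|^3\psi(u).$$
Using $\psi'=-\gamma bT\psi$ and $\gamma b^2=1/2$, we compute
$$\psi''+\frac Tb\psi'=-\frac12\big(\gamma T^2+1-T^2\big)\psi\le-\frac\psi2.$$
So for $|s|\le\sigma$ with $\sigma$ small, $\psi(u')-\psi(u)-s\psi'(u)\le-s^2\psi(u)/8$. Note that $s\psi'(u)=rD[\psi(u_k)]$. Integrating against $k\,\mu(dk)$ proves (6).

*Proof of (5).* Let $|r|\le\min\{\sqrt t,1/2\}$ and $0<t'\le t$. Then $|u_k(x(1+r),t')|\ge|u_k(x,t)|-C$, and hence
$$H(x(1+r),t')\le CH(x,t).\tag{11}$$
Let $f(r)=U(x(1+r),t-r^2)$. The Black-Scholes equation gives $f'=DU/(1+r)-r\Gamma$ and
$$f''(r)=\big((1+r)^{-2}-1\big)\Gamma-\frac{2r}{1+r}D\Gamma+2r^2\partial_t\Gamma,$$
with the right sides evaluated at $(x(1+r),t-r^2)$. For $|r|\le\sigma\sqrt t$, (3) and (11) show that $\Gamma+D\Gamma$ at this point differs from $3\Theta(x,t)$ by at most $C|r|t^{-3/2}H(x,t)$. Therefore
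$$|f''(r)+6r\Theta(x,t)|\le Cr^2t^{-3/2}H(x,t).$$
Integrating twice proves (5).

*Proof of (4).* For $|r|\le\sigma\sqrt t$, use (5) and the bound on $\Theta$. For larger $|r|$ we argue as in [1, Lemma 6]. Since $U$ is nondecreasing in $t$, there is $\xi$ between $0$ and $r$ with
$$\mathcal E_rU\le\frac{r^2\,\Gamma(x(1+\xi),t)}{2(1+\xi)^2}\le\frac{Cr^2H}{\sqrt t}\le\frac{C|r|^3H}{\sigma t},$$
by (3) and (11). ∎

## B Proof of Theorem 4

Write $\zeta=\zeta_n$. The minorant $\check\rho$ is continuous and nondecreasing, and agrees with $\rho$ at $0$ and $1$. Let $A(v)$ be its right derivative and let $I=\int_0^1\Psi(A(v))\,dv$. Since $\rho$ is nondecreasing, the theorem follows from
$$\lim_{n\to\infty}\ \inf_{\text{strategies}}\ \sup_{\|r\|_\infty\le\zeta}\Big[\frac{\operatorname{Reg}(r)-U(S,c)}{\zeta}-\rho\Big(\frac{\|r\|_\infty}{\zeta}\Big)\Big]=I-\rho(0).\tag{12}$$
In proving (12) we may subtract a constant and assume $\rho(0)=0$. We first collect properties of $w$, then give a strategy for each player. Throughout, $X_s=SG(s)$ and $w_s=w(X_s,c-s)$, so that $w_c=0$.

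### B.1 The Jump Premium

**Lemma 10.** *The function $w$ is continuous for $t>0$, and $0\le w\le BH\le CLx$. For $0<h<t$,*
$$w(\cdot,t)-P_h[w(\cdot,t-h)]\ge h\,|\Theta(\cdot,t)|.\tag{13}$$

*Proof.* Dividing (6) by $r^2$ and letting $r\to0$ gives $\mathcal LH\ge H/(8t)$. Thus $\mathcal L(BH)\ge|\Theta|$. As $H\ge0$, Itô's formula and localization give $w\le BH$.

By the semigroup property, the left side of (13) equals $\int_{t-h}^tP_{t-s}|\Theta(\cdot,s)|\,ds$. This identity, with $t-h$ held fixed, shows continuity. Since $D$ commutes with $P_{t-s}$, we have $P_{t-s}[\Theta(\cdot,s)]=\Theta(\cdot,t)$. Hence
$$P_{t-s}|\Theta(\cdot,s)|\ge|\Theta(\cdot,t)|,\tag{14}$$
which gives (13). ∎

By the strong Markov property, for every stopping time $\tau\le c$,
$$\mathbb E\,w_\tau=\mathbb E\int_\tau^c|\Theta(X_s,c-s)|\,ds.\tag{15}$$
Let $\Psi_A(x,t)$ be the value defining $\Psi(A)$, started at $(x,t)$ instead of $(S,c)$. Then $(w-A)_+\le\Psi_A\le w$. The value of a Markov stopping problem with a nonnegative lower semicontinuous reward is the least excessive majorant of that reward [15, Chapter 3]. In particular, $\Psi_A$ is measurable and
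$$P_h[\Psi_A(\cdot,t-h)]\le\Psi_A(\cdot,t).\tag{16}$$

### B.2 The Investor's Strategy

Fix $\delta\in(0,c)$ and let $n$ be large. Implied constants may depend on $g,c,\delta$. Let $\chi$ be a smooth probability density supported in $[\delta/4,\delta/2]$. For $t\in[\delta,c]$ define
$$\tilde F(x,t)=\int\chi(s)\,P_s[F(\cdot,t-s)](x)\,ds,\qquad J(x,t)=B\,P_{t-\delta}[H(\cdot,\delta)](x).$$
In the variables $(\log x,t)$, the map $F\mapsto\tilde F$ is convolution with a smooth kernel having Gaussian tails. So each derivative $\partial_t^iD^j$ of $\tilde w$ and $\tilde\Psi_A$ is $O(x)$, uniformly in $A$. The same holds for $J$ by Lemma 5. For each of these functions, Taylor's theorem gives
$$\mathcal E_rF=-r^2\mathcal LF+O(|r|^3x)\qquad\text{if }t-r^2\ge\delta.\tag{17}$$
Smooth the inequalities (13) and (16), use (14), and let $h\to0$. This gives the first two of the relations
$$\mathcal L\tilde w\ge|\Theta|,\qquad\mathcal L\tilde\Psi_A\ge0,\qquad\mathcal LJ=0,\qquad(\tilde w-A)_+\le\tilde\Psi_A\le\Psi_A.\tag{18}$$
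The other two follow from the definitions and (16).

Let $z\in[0,\zeta]$ be the largest absolute return so far. With a constant $C'$ to be chosen, set
$$\Phi(x,t,z)=U+z\tilde w+\int_z^\zeta\tilde\Psi_{A(y/\zeta)}\,dy+\zeta J+C'\zeta^2x(2+t-z)-\zeta\check\rho(z/\zeta).$$
The term $z\tilde w$ covers the jump sizes already seen. The integral holds an American call for each size not yet seen. By (18), for almost every $z$,
$$\partial_z\Phi=\tilde w-\tilde\Psi_{A(z/\zeta)}-A(z/\zeta)-C'\zeta^2x\le-C'\zeta^2x.\tag{19}$$

While $t>\delta+\zeta^2$, the Investor holds $D\Phi(x,t,z)$. Let $|r|\le\zeta$ and $z'=\max\{z,|r|\}$. By (5), (17) and (18),
$$\mathcal E_r\Phi(\cdot,\cdot,z)\le(|r|-z)r^2|\Theta|+O(\zeta^2r^2x)-\tfrac12C'\zeta^2r^2x.$$
The first term is at most $O((z'-z)\zeta^2x)$. By (19), replacing $z$ by $z'$ at the new price lowers $\Phi$ by at least $\frac12C'(z'-z)\zeta^2x$. So for $C'$ large enough, independently of $n$,
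$$\Phi\big(x(1+r),t-r^2,z'\big)\le\Phi(x,t,z)+rD\Phi(x,t,z).$$

When the budget first falls to $t\le\delta+\zeta^2$, we still have $t>\delta$. The Investor then switches to the strategy of Lemma 7. By Lemma 5, her remaining regret is at most
$$U(x,t)+\zeta J(x,t)+O(\zeta^2x)\le\Phi(x,t,z)+\zeta\check\rho(z/\zeta),$$
again for $C'$ large. If the game ends before the switch, the same right side bounds $g(x)$. Summing over the rounds and using $\check\rho\le\rho$,
$$\operatorname{Reg}(r)-\zeta\rho(\|r\|_\infty/\zeta)\le\Phi(S,c,0)\le U(S,c)+\zeta I+\zeta J(S,c)+O(\zeta^2S).$$

It remains to note that
$$J(S,c)=B\,\mathbb E\int k\,\psi\big(u_k(X_{c-\delta},\delta)\big)\,\mu(dk)\longrightarrow0\qquad\text{as }\delta\to0.$$
Indeed, the integrand is at most $C\sup_{s\le c}X_s$. For each $k$ it tends to zero almost surely, since $X_c\ne k$ almost surely. This proves the upper bound in (12).

### B.3 Nature's Strategy

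For a nondecreasing adapted process $Z=(Z_s)_{0\le s<c}$ with values in $[0,1]$, let
$$\Pi(Z)=\mathbb E\Big[\int_0^cZ_s\,|\Theta(X_s,c-s)|\,ds-\rho\big(\sup_{s<c}Z_s\big)\Big].$$
We show that $\sup_Z\Pi(Z)\ge I$, and then that Nature can earn this supremum by using jumps of size about $\zeta Z$.

**Step 1: the continuous problem.** Fix $\varepsilon>0$. The minorant $\check\rho$ is affine on each component of $\{\check\rho<\rho\}$. So we can choose $0=v_0<\dots<v_N=1$ in $\{\check\rho=\rho\}$ such that $\check\rho$ is affine on every $[v_{j-1},v_j]$ longer than $\varepsilon$. Let $0\le A_1\le\dots\le A_N$ be the slopes of the chords over these intervals. The function $\Psi(A(\cdot))$ is monotone with values in $[0,\Psi(0)]$, so
$$\sum_j(v_j-v_{j-1})\Psi(A_j)\ge I-\varepsilon\Psi(0).$$

Choose stopping times $\tau_j\le c$ with
$$\mathbb E\big[w_{\tau_j}-A_j\mathbf 1\{\tau_j<c\}\big]\ge\Psi(A_j)-\varepsilon/N.$$
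This is possible because an unprofitable exercise can be postponed to time $c$. Now replace the $\tau_j$ by their order statistics, which are again stopping times. This preserves $\sum_jw_{\tau_j}$ and does not increase $\sum_jA_j\mathbf 1\{\tau_j<c\}$. The $j$th expectation is always at most $\Psi(A_j)$, so after sorting each one is at least $\Psi(A_j)-\varepsilon$.

Let $Z_s=\sum_j(v_j-v_{j-1})\mathbf 1\{\tau_j\le s\}$. Because the times are sorted,
$$\rho\big(\sup_{s<c}Z_s\big)=\sum_j(v_j-v_{j-1})A_j\mathbf 1\{\tau_j<c\}.$$
By (15), $\Pi(Z)\ge I-\varepsilon(1+\Psi(0))$.

**Step 2: simple processes.** Call $Z$ *simple* if there are times $0=s_0<\dots<s_k<s_{k+1}=c$ such that $Z_s=f_j(\log X)$ on $[s_j,s_{j+1})$. Here $f_j$ is a continuous $[0,1]$-valued function of the path on $[0,s_j]$, and $f_0\le\dots\le f_k$.

Any $Z$ can be approximated by simple processes. First sample it at the left endpoints of a fine grid. Then approximate each $Z_{s_j}$ in probability by a continuous function of the path, and take running maxima of these functions. Since $\mathbb E\int_0^c|\Theta|\,ds=w(S,c)<\infty$ and $\rho$ is continuous, dominated convergence applies to $\Pi$ at each stage. So the supremum of $\Pi$ over simple processes is also at least $I$.

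**Step 3: the discrete game.** Fix a simple $Z$, $\theta\in(0,1)$ and $\delta\in(0,c-s_k)$. Let $Y^n$ be the polygonal line through the points $(c-c_m,\log S_m)$. While $c_m\ge\delta$, round $m+1$ is active. If $c-c_m\in[s_j,s_{j+1})$, Nature sets $z_m=\zeta\max\{\theta,f_j(Y^n)\}$, which depends only on the past. Let $\omega\in\{\pm1\}$ satisfy $\omega\,\Theta(S_m,c_m)\ge0$. Nature plays
$$r_{m+1}=-\omega z_m\ \text{ with probability }\frac\theta{1+\theta},\qquad r_{m+1}=\omega\theta z_m\ \text{ with probability }\frac1{1+\theta}.$$
It then finishes quietly with step $\theta\zeta$. Every nonzero return has size at least $\theta^2\zeta$, and $n\zeta^2\to\infty$, so $n$ rounds suffice when $n$ is large.

In an active round, conditionally on the past, $\mathbb Er=0$ and $\mathbb Er^3=-\omega(1-\theta)z_m\mathbb Er^2$. Also $\mathbb E\sum_mS_{m-1}r_m^2\le2\,\mathbb E\sum_mS_mr_m^2\le2cS$. So Lemma 8, (2) and (5) give, for every strategy,
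$$\frac{\mathbb E\operatorname{Reg}-U(S,c)}\zeta\ge(1-\theta)\,\mathbb E\sum_{m:\,c_m\ge\delta}\frac{z_m}\zeta\,|\Theta(S_m,c_m)|\,r_{m+1}^2-C_\delta LS\zeta-CLS\theta.\tag{20}$$

We use the martingale invariance principle [13, Theorem 3.2] in the following form. Suppose that martingale differences are bounded by $\zeta_n\to0$ and that their squares always sum to more than $T$. Then the polygonal line through the points $(\sum_{i\le m}r_i^2,\sum_{i\le m}r_i)$ converges in law in $C[0,T]$ to Brownian motion.

Since $\log(S_m/S)=\sum_{i\le m}(r_i-r_i^2/2)+O(c\zeta)$, it follows that $Y^n$ converges in law to $\log X$ on $[0,c-\delta]$. The sum in (20) is a nonnegative Riemann sum with mesh at most $\zeta^2$. By continuity of $\Theta$ and the $f_j$, it converges in law to
$$\int_0^{c-\delta}\max\{\theta,Z_s\}\,|\Theta(X_s,c-s)|\,ds.$$
Moreover, $\|r\|_\infty/\zeta\le\max\{\theta,f_k(Y^n)\}$. By Fatou's lemma, the lower limit of the minimax quantity in (12) is at least
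$$(1-\theta)\,\mathbb E\int_0^{c-\delta}Z_s\,|\Theta(X_s,c-s)|\,ds-\mathbb E\,\rho\big(\max\{\theta,\sup_{s<c}Z_s\}\big)-CLS\theta.$$
Letting $\theta,\delta\to0$ gives $\Pi(Z)$. Taking the supremum over simple $Z$ completes the proof of (12), and of Theorem 4. ∎
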